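# Approximation Thresholds for Robust Intervention Targeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker with a limited budget must often decide whom to treat using only the published summary of a trial. Gupta, Han, Kim and Paek (2020) reduce the robust version of this decision to a mixed-binary program and show that the program is NP-hard. We determine how well it can be solved in polynomial time. For weighted ℓp uncertainty with 1 < p < ∞, which includes their χ² and Mahalanobis models, we give a deterministic algorithm that loses at most an ε fraction of the gain from pooling patients. If no effect in the uncertainty set is negative, it attains 1 − ε of the robust optimum. Its running time has exponent O(ε^(−max{2,p})), which is optimal under Gap-ETH. If even slightly negative effects are allowed, no positive ratio is attainable unless P = NP. For p = ∞ and p = 1, no polynomial-time algorithm improves on the worst-case ratio of ranking patients by reward, assuming P ≠ NP and ETH, respectively. We also prove a dichotomy for subspace-closed classes of norms given by oracles, when effects are bounded away from zero. All lower bounds let the number of reported statistics grow with the input.

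**Key words:** robust optimization, intervention effectiveness, approximation algorithms, covariate matching

## 1. Introduction

A published trial usually reports an average effect and a table describing its participants. A hospital that wants to offer the same treatment to a few of its own patients cannot tell from this report who will benefit most. It can, however, select a group that resembles the participants in aggregate, so that the reported average is informative about the group.

Gupta et al. (2020), henceforth GHKP, make this idea precise. Their main result (Theorem 3) expresses the worst-case effectiveness of a group as its nominal reward minus three norm penalties, one of which measures covariate imbalance. This reduces robust targeting to a mixed-binary program. They prove the program NP-hard by a reduction from Subset Sum and solve their instances with commercial software. Their performance guarantee concerns an exact optimizer, and they do not address what can be guaranteed in polynomial time.

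The difficulty is that the penalties can nearly cancel the reward. Approximating each term to within one percent therefore says little about their difference. We overcome this difficulty and identify the cases in which it cannot be overcome. Our contributions are as follows:

1. We strengthen the robust counterpart theorem to a polynomial-time guarantee. For weighted $\ell_p$ norms with $1<p<\infty$, our algorithm loses at most an $\epsilon$ fraction of the amount by which a group is worth more than its members separately. Its worst-case effectiveness is never negative. If no effect in the uncertainty set is negative, it is a polynomial-time approximation scheme (Theorem 1).
2. We show that this result is sharp in three respects, under standard complexity assumptions and with the number of reported statistics part of the input. The exponent of the running time has the optimal order, nonnegativity is necessary for any ratio guarantee, and at $p\in\{1,\infty\}$ ranking by reward already has the best possible ratio (Theorem 2).
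3. We treat arbitrary norms, as GHKP do. Suppose that effects are bounded away from zero and that the norms are given by oracles from a class closed under subspaces. Then either there is an approximation scheme, or improving on the ratio of ranking by reward would imply P = NP. A classical geometric condition decides which case holds (Theorem 3).

### 1.1. Connections to Earlier Work

Our problem belongs to robust combinatorial optimization. With an arbitrary list of scenarios, max-min selection is hard even to approximate, which leads Kawase and Sumita (2019) to randomize the decision. Elbassioni (2019) gives general reductions for polyhedral and ellipsoidal uncertainty, with factors that mostly depend on the width or conditioning of the set. Our scheme returns a single group, and its accuracy depends on neither conditioning nor dimension. Exact hardness is known for minimizing covariate imbalance (Hochbaum and Rao 2020) and for selecting Euclidean vectors with a short sum (Eremeev et al. 2016). Our proof of Theorem 2(c) starts from a reduction of that kind.

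The closest algorithmic work is that of Cevallos et al. (2017), who analyze exchanges for max-sum diversification. With a single Euclidean penalty, equal rewards and vectors of equal length, squaring the penalty gives an objective of their type. We borrow their strategy of summing over exchanges. Their analysis uses an inequality for quadratic forms, which we replace by a relative error bound for $\ell_q$ norms (Lemma EC.1). We also use partial enumeration (Sahni 1975) and, like Sviridenko et al. (2017), a modified objective that preserves the linear part of the guarantee in full.

The geometry of a norm governs the accuracy of sparse approximation, a fact used algorithmically by Barman (2015) and by Brandão and Harrow (2015). Our dichotomy relies on B-convexity (Beck 1962, Giesy 1966) and on the bitwise rounding of Lovász et al. (1986). Our lower bounds use clause grouping as in Manurangsi (2020), Moshkovitz's concatenation of label cover with expanders (see Bhangale et al. 2015), hashing as in Alon et al. (1995), and a theorem of Guruswami et al. (2024). We are not aware of an earlier approximation scheme or tight threshold for the GHKP counterpart.

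## 2. Model Setup

### 2.1. Candidates, Evidence and the Robust Counterpart

There are $C$ candidate patients, and a set of patients is *feasible* if it has at most $K\le C$ members. Patient $c$ has a reward $r_c\ge0$ and covariates $x_c$. We take the $x_c$ to be distinct, appending an identifier if needed. The study reports the means $\mu_1,\dots,\mu_G$ of description functions $\phi_1,\dots,\phi_G$, together with an interval $[\underline I,\overline I]$ for the average effect. We assume $\underline I>0$, since otherwise it is optimal to treat no one.

Put $a_c=(\phi_g(x_c)-\mu_g)_{g=1}^G$, and let $e_c$ be the $c$th unit vector. For any scalars or vectors $y_c$, write $y(S)=\sum_{c\in S}y_c$.

The GHKP uncertainty set $\mathcal U$ allows the conditional average effects
$$\psi_c=I+\beta^\top a_c+\chi_c+\omega_c,\qquad I\in[\underline I,\overline I],\quad \|\beta\|\le\hat\Gamma_1,\quad \|\chi\|_{\rm res}\le\hat\Gamma_2,\quad \|\omega\|_{\rm link}\le\hat\kappa .$$
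We call these three norms the coefficient, residual and link norms. Let $F(S)=\min_{\psi\in\mathcal U}\sum_{c\in S}r_c\psi_c$. Theorem 3 of GHKP states that
$$F(S)=\underline I\,r(S)-\hat\Gamma_1\Big\|\sum_{c\in S}r_ca_c\Big\|^*-\hat\Gamma_2\Big\|\sum_{c\in S}r_ce_c\Big\|_{\rm res}^*-\hat\kappa\Big\|\sum_{c\in S}r_ce_c\Big\|_{\rm link}^*,\tag{1}$$
where stars denote dual norms. Let $\mathrm{OPT}\ge0$ be the maximum of $F$ over feasible sets. An algorithm has *ratio* $\alpha$ if it always returns a feasible set of value at least $\alpha\,\mathrm{OPT}$.

When the residual and link norms are $\ell_\infty$, their Corollary 2 reduces every nontrivial instance to the *simplified counterpart*
$$F(S)=r(S)-\lambda\Big\|\sum_{c\in S}r_ca_c\Big\|^*.\tag{2}$$
This is (1) with $\underline I=1$, $\hat\Gamma_1=\lambda$ and $\hat\Gamma_2=\hat\kappa=0$. Any vectors $a_c$ can occur, as one sees by taking linear description functions with mean zero.

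### 2.2. Benign and Potentially Harmful Treatment

The least effect that $\mathcal U$ allows for patient $c$ is $\underline I-h_c$, where
$$h_c=\hat\Gamma_1\|a_c\|^*+\hat\Gamma_2\|e_c\|^*_{\rm res}+\hat\kappa\|e_c\|^*_{\rm link}.$$

DEFINITION 1. An instance is *$\rho$-bounded* if $h_c\le\rho\,\underline I$ for every $c$. It is *benign* if it is 1-bounded, that is, if $\mathcal U$ allows no negative effect.

The triangle inequality gives $(1-\rho)\underline I\,r(S)\le F(S)\le\underline I\,r(S)$. For $\rho\le1$, it follows that *reward scoring*, which selects the $K$ largest rewards, has ratio $1-\rho$.

Let $u_c=F(\{c\})=r_c(\underline I-h_c)$ be the value of treating patient $c$ alone. The *pooling gain* of a set is
$$D(S)=F(S)-u(S).$$
Because $F$ is superadditive on disjoint sets, $D(S)\ge0$. In a benign instance, every $u_c$ is nonnegative and $F$ is monotone.

## 3. Robust Targeting in Polynomial Time

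### 3.1. Performance Guarantee

A *weighted $\ell_p$ norm* has the form $y\mapsto\|Ay\|_p$ with $A$ invertible. Its dual is a weighted $\ell_q$ norm, where $1/p+1/q=1$. The $\chi^2$, Mahalanobis and mean-matching models of GHKP all have $p=2$.

THEOREM 1 **(Approximating the General Robust Counterpart).** *Suppose that each of the three norms is a weighted $\ell_p$ norm with its own fixed exponent in $(1,\infty)$. The residual and link norms may also be $\ell_1$ or $\ell_\infty$. Let $\bar p$ be the maximum of $2$ and the finite exponents. For every $\epsilon\in(0,1)$, a deterministic algorithm using $(C+1)^{O(\epsilon^{-\bar p})}$ arithmetic operations and norm evaluations returns a feasible set $\hat S$ such that*
$$F(\hat S)\ \ge\ F(T)-\epsilon D(T)\qquad\text{for every feasible }T.\tag{3}$$
*The implied constant depends only on the exponents. In particular:*

1. *$F(\hat S)\ge0$.*
2. *On a benign instance, $F(\hat S)\ge(1-\epsilon)\,\mathrm{OPT}$.*
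3. *On a $\rho$-bounded instance, for any $\rho$, $F(\hat S)$ is at least the optimal value of (1) with $\underline I$ replaced by $(1-\epsilon\rho)\underline I$.*

The first conclusion preserves the safety property of the exact optimizer: if $\mathcal U$ contains the true effects, targeting $\hat S$ is no worse than not targeting. The second holds even when OPT is a tiny fraction of the nominal reward. The third covers potentially harmful treatment. It says that polynomial running time costs no more than a slightly lower published confidence bound would.

### 3.2. An Exchange Algorithm

Residual and link norms equal to $\ell_1$ or $\ell_\infty$ are removed by a short reduction given in the proof. The remaining $J\le3$ penalties have the form $\|v^j(S)\|_{q_j}$ for suitable vectors $v_c^j$, with $1<q_j<\infty$. Setting $n_c^j=\|v_c^j\|_{q_j}$, we have
$$D(S)=\sum_{j=1}^J\Big(n^j(S)-\|v^j(S)\|_{q_j}\Big).$$

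Well-matched groups have $v^j(S)$ near the origin, where the norm is not differentiable. We avoid this point by adding a coordinate. Let $\eta=\epsilon/4$, and define
$$\tilde v_c^j=\big((1-\eta^{q_j})^{1/q_j}v_c^j,\ \eta n_c^j\big),\qquad \tilde D(S)=\sum_{j}\Big(n^j(S)-\|\tilde v^j(S)\|_{q_j}\Big),\qquad \Phi(S)=u(S)+\frac{\tilde D(S)}{1+\eta}.$$

Add $K$ dummy patients whose values and vectors are all zero. Let $k=O(\epsilon^{-\bar p})$ be the integer specified in the proof. For every set $H$ of at most $\min\{K,Jk\}$ real patients, do the following.

1. Let $E_H$ consist of the patients $c\notin H$, dummies included, with $n_c^j\le n^j(H)/k$ for all $j$.
2. Let $S_0$ consist of $H$ and the $K-|H|$ members of $E_H$ with the largest $u_c$.
3. For $i=1,\dots,L=\lceil K/\eta\rceil$, let $S_i$ maximize $\Phi$ among $S_{i-1}$ and all sets obtained by exchanging a member of $S_{i-1}\setminus H$ for a member of $E_H\setminus S_{i-1}$.

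Return the visited set with the largest value of $F$, with its dummies removed.

Thus, the algorithm starts from a scoring rule and improves it by exchanges. The analysis linearizes $\tilde D$ at the current set. Its main step shows that the linearization error of an exchange is small *relative to the two patients' own contributions to the pooling gain*. This relative bound is unaffected by cancellation in (1).

REMARK 1 (FINITE PRECISION). If $F$ and $\Phi$ are evaluated with error $\xi$, each exchange and the final selection lose at most $2\xi$. The test defining $E_H$ may be relaxed by a factor of two if $k$ is doubled. For rational data and exponents, (3) therefore holds on a Turing machine up to an additive $2^{-b}$, at a further cost polynomial in $b$ and the input length. The lower bounds below have at least inverse-polynomial gaps, so they also apply to algorithms that are allowed this error.

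## 4. Limits of Efficient Targeting

### 4.1. Thresholds for ℓp Uncertainty

We now show that the restrictions in Theorem 1 are inherent in the problem. All algorithms are deterministic, $N$ denotes the input length, and $G$ is part of the input. The Exponential Time Hypothesis (ETH) asserts that 3-SAT requires exponential time. Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017) asserts the same for distinguishing satisfiable formulas from those in which a fixed fraction of the clauses must fail.

THEOREM 2 **(Matching Lower Bounds).** *Fix a rational $\rho>0$ and an exponent $p\in[1,\infty]$ that is rational or infinite. Consider $\rho$-bounded instances of (2) with unit rewards and coefficient norm $\ell_p$.*

*(a) Let $1<p<\infty$ and $\rho\le1$. Under Gap-ETH, there is $\xi>0$ such that, for every sufficiently small $\epsilon$, no algorithm has ratio $1-\epsilon$ and running time $O\big(N^{\xi\epsilon^{-\max\{2,p\}}}\big)$.*

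*(b) Let $\rho\le1$ and $\epsilon>0$. A polynomial-time algorithm with ratio $1-\rho+\epsilon$ would imply $\mathrm P=\mathrm{NP}$ if $p=\infty$, and would refute ETH if $p=1$.*

*(c) Let $\rho>1$. For every $p$, deciding whether $\mathrm{OPT}>0$ is NP-hard. Hence no polynomial-time algorithm has a positive ratio unless $\mathrm P=\mathrm{NP}$.*

Table 1 combines these bounds with Theorem 1 and the guarantee for reward scoring.

**Table 1. Best Polynomial-Time Ratio for ρ-Bounded Instances of (2)**

| Coefficient norm | $0<\rho\le1$ | $\rho>1$ |
|---|---|---|
| $\ell_1$ | $1-\rho$ (ETH) | none (P ≠ NP) |
| $\ell_p$, $1<p<\infty$ | $1-\epsilon$, in time $N^{\Theta(\epsilon^{-\max\{2,p\}})}$ (Gap-ETH) | none (P ≠ NP) |
| $\ell_\infty$ | $1-\rho$ (P ≠ NP) | none (P ≠ NP) |

*Note.* Parentheses give the assumption used for the lower bound.

The two polyhedral norms lead to mixed-binary *linear* programs and might appear to be the easy cases. For worst-case approximation, they are the hard ones. At $\rho=1$, an ellipsoid admits every ratio below one, whereas a cube admits no positive constant ratio.

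### 4.2. General Norms

Let $\mathcal N$ be a class of norms on finite-dimensional spaces. It is *closed under subspaces* if it is closed under composition with injective linear maps. It is *B-convex* if there are $m\ge2$ and $\theta<1$ with the following property: for every norm in $\mathcal N$, any $m$ vectors in the unit ball have a signed sum of norm at most $\theta m$. Every class with a common modulus of uniform convexity is B-convex, with $m=2$.

An *oracle* for a norm takes a rational vector and an integer $b$, and returns the norm of the vector to within $2^{-b}$. Running times below are polynomial in the length of the remaining rational data, uniformly over the class.

THEOREM 3 **(Dichotomy for General Norms).** *Let $\mathcal N$ be closed under subspaces, and fix a rational $\rho\in(0,1)$. Consider $\rho$-bounded instances of (1) whose three dual norms belong to $\mathcal N$ and are given by oracles.*

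*(a) If $\mathcal N$ is B-convex, then for every $\epsilon>0$ there is a polynomial-time algorithm with ratio $1-\epsilon$.*

*(b) Otherwise, for every $\epsilon>0$, a polynomial-time algorithm with ratio $1-\rho+\epsilon$ would imply $\mathrm P=\mathrm{NP}$.*

No such class therefore has an approximation threshold strictly between that of reward scoring and one. Part (a) covers more norms than Theorem 1, but it gives neither inequality (3), the boundary case $\rho=1$, nor the optimal exponent.

## 5. Conclusion

The approximability of robust targeting depends on whether the uncertainty set allows harm and on the geometry of its norms. For the ellipsoidal models used by GHKP, all but an arbitrarily small part of the pooling gain can be secured in polynomial time. These are worst-case results. The enumeration in our algorithm is expensive, and our hard instances use many description functions, so integer programming may well remain preferable when a study reports only a few statistics.

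# Proofs

## EC.1. The Exchange Algorithm

LEMMA EC.1 **(Relative Linearization Error).** *Let $1<q<\infty$ and $\sigma=\min\{q,2\}$. There is a constant $M_q$, independent of the dimension, with the following property. Let $s\ne0$, let $g$ be the gradient of $\|\cdot\|_q$ at $s$, and put $B(y)=\|y\|_q-g^\top y$. If $\|v\|_q,\|w\|_q\le t\|s\|_q$ and $t\le1/4$, then*
$$B(s+v-w)\le M_q\,t^{\sigma-1}\big(B(v)+B(w)\big).$$

*Proof.* The function $B$ is nonnegative, convex and positively homogeneous, and $B(s)=0$. We may assume $\|s\|_q=1$, so that $g_i=\operatorname{sgn}(s_i)|s_i|^{q-1}$.

For scalars $x$ and $h$, put $b(x,h)=|x+h|^q-|x|^q-q\operatorname{sgn}(x)|x|^{q-1}h$. On the set $|x|+|h|=1$, the ratio $b(x,h)/h^2$ is positive and continuous where $h\neq 0$, and it tends to $q(q-1)/2$ as $h\to0$. By compactness and homogeneity, $b(x,h)$ lies between two positive multiples of $h^2(|x|+|h|)^{q-2}$, with constants depending only on $q$.

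Replacing $h$ by $\tau h$, where $|\tau|\le1$, multiplies the last expression by at most $|\tau|^\sigma$. This is immediate for $q\ge2$. For $q<2$, it follows from $|x|+|\tau h|\ge|\tau|(|x|+|h|)$. Hence, for a constant $A_q$,
$$b(x,\tau h)\le A_q|\tau|^\sigma b(x,h).$$

For any vector $y$, Bernoulli's inequality gives
$$\sum_i b(s_i,y_i-s_i)=\|y\|_q^q-1-q(g^\top y-1)\ \ge\ qB(y),$$
with equality if $\|y\|_q=1$. Let $z$ be a unit vector. Applying the inequality at $y=s+\tau(z-s)$ and the equality at $y=z$, we obtain
$$B\big(s+\tau(z-s)\big)\le A_q|\tau|^\sigma B(z)\qquad(|\tau|\le1).\tag{EC.1}$$

Write $v=\nu z$ with $\|z\|_q=1$ and $0\le\nu\le t$. Then
$$s\pm2v=(1\pm2\nu)\big(s+\tau(z-s)\big),\qquad \tau=\frac{\pm2\nu}{1\pm2\nu},\qquad |\tau|\le4t\le1.$$
By (EC.1) and homogeneity,
$$B(s\pm2v)\le 2\nu A_q|\tau|^{\sigma-1}B(z)\le2A_q(4t)^{\sigma-1}B(v).$$
The same bound holds for $w$. Finally, convexity gives $B(s+v-w)\le\frac12B(s+2v)+\frac12B(s-2w)$, so we may take $M_q=4A_q$. □

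LEMMA EC.2 **(Effect of the Added Coordinate).** *For all $c$, $j$ and $S$,*
$$\|\tilde v_c^j\|_{q_j}=n_c^j,\qquad \|\tilde v^j(S)\|_{q_j}\ge\eta\,n^j(S),\qquad (1-\eta)D(S)\le\tilde D(S)\le D(S).$$

*Proof.* The first two claims follow from the definition of $\tilde v^j_c$. We prove the third term by term, omitting the index $j$. If $n(S)=0$, both terms vanish. Otherwise, let $x=\|v(S)\|_q/n(S)\in[0,1]$. Then $\|\tilde v(S)\|_q=n(S)\varphi(x)$, where
$$\varphi(x)=\big((1-\eta^q)x^q+\eta^q\big)^{1/q}\ge x.$$
The function $\varphi$ is convex, with $\varphi(0)=\eta$ and $\varphi(1)=1$. Hence $\varphi(x)\le\eta+(1-\eta)x$, and so $(1-\eta)(1-x)\le1-\varphi(x)\le1-x$. □

*Proof of Theorem 1.* We first dispose of the two special norms. A residual or link norm equal to $\ell_\infty$ gives a penalty proportional to $r(S)$. Such a penalty is already accounted for in $u(S)$ and contributes nothing to $D$.

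Norms equal to $\ell_1$ give a total penalty $\Gamma\max_{c\in S}r_c$ for some $\Gamma\ge0$. Let $F'$ be the objective without this penalty. Its pooling gain satisfies $D'\le D$. For each reward value $\bar r$, run the algorithm for $F'$ on the patients with $r_c\le\bar r$. Return the best of these outputs and the empty set. For nonempty $T$, the output $S$ of the run with $\bar r=\max_{c\in T}r_c$ satisfies
$$F(S)\ge F'(T)-\epsilon D'(T)-\Gamma\bar r\ge F(T)-\epsilon D(T).$$
It therefore suffices to analyze the setting of Section 3.2.

*Parameters.* Let $\sigma_j=\min\{q_j,2\}$. Let $t$ be the largest number in $(0,1/4]$ such that $M_{q_j}t^{\sigma_j-1}\le\eta$ for all $j$, and put $k=\lceil1/(\eta t)\rceil$. Since $1/(\sigma_j-1)\le\bar p-1$, we have $k=O(\epsilon^{-\bar p})$. There are at most $(C+1)^{3k}$ sets $H$, and each requires $O(C^3/\epsilon)$ evaluations. This gives the stated running time.

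*Choice of $H$.* Fix a feasible $T$. If $|T|\le Jk$, let $H=T$. Otherwise, let $H$ be the union over $j$ of the $k$ members of $T$ with the largest $n_c^j$. In both cases, $T\setminus H\subseteq E_H$. Pad $T$ with dummies to size $K$, which changes neither $F(T)$ nor $D(T)$. In the run for this $H$,
$$\Phi(S_0)\ge u(S_0)\ge u(T).\tag{EC.2}$$

*A single exchange.* Let $S$ be a set visited in this run. If $n^j(H)=0$, the $j$th vectors vanish on $H\cup E_H$, and we ignore that index. For every other $j$, put $s^j=\tilde v^j(S)$. Lemma EC.2 shows that $s^j\ne0$ and that, for $c\in E_H$,
$$\|\tilde v_c^j\|_{q_j}=n_c^j\le\frac{n^j(H)}k\le\frac{\|s^j\|_{q_j}}{\eta k}\le t\,\|s^j\|_{q_j}.$$

Let $B_j$ be the function of Lemma EC.1 at $s^j$, and put $d_c=\sum_jB_j(\tilde v_c^j)\ge0$. For any $S'\subseteq H\cup E_H$, the linear terms cancel to give
$$\tilde D(S')=d(S')-\sum_jB_j\big(\tilde v^j(S')\big).$$
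In particular,
$$d(S)=\tilde D(S)\le D(S),\qquad d(T)\ge\tilde D(T)\ge(1-\eta)D(T).\tag{EC.3}$$

Suppose that $S'$ results from exchanging $c\in S\setminus H$ for $c'\in E_H\setminus S$. Lemma EC.1 yields
$$\tilde D(S')-\tilde D(S)\ge d_{c'}-d_c-\eta(d_{c'}+d_c).$$
With $\alpha=(1-\eta)/(1+\eta)$, this becomes
$$\Phi(S')-\Phi(S)\ge(u_{c'}+\alpha d_{c'})-(u_c+d_c).\tag{EC.4}$$

*Summing over exchanges.* Pair the members of $S\setminus T$ with those of $T\setminus S$. Each pair is an allowed exchange. Sum (EC.4) over the pairs, and add to the right side the nonpositive terms $(\alpha-1)d_c$ for $c\in S\cap T$. By (EC.3) and $\alpha(1-\eta)\ge1-3\eta$,
$$\sum_{\text{pairs}}\big(\Phi(S')-\Phi(S)\big)\ \ge\ u(T)+\alpha d(T)-u(S)-d(S)\ \ge\ F(T)-3\eta D(T)-F(S).$$
If $F(S)<F(T)-4\eta D(T)$, this sum exceeds $\eta D(T)$. There are at most $K$ pairs, so the next step raises $\Phi$ by at least $\eta D(T)/K$.

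Consequently, either one of $S_0,\dots,S_{L-1}$ has value at least $F(T)-\epsilon D(T)$, or (EC.2) gives
$$F(S_L)\ge\Phi(S_L)\ge u(T)+L\eta D(T)/K\ge F(T).$$
This proves (3). The first conclusion is the case $T=\emptyset$. The second follows from $D(T)\le F(T)$ on benign instances. The third follows from $D(T)\le\sum_{c\in T}r_ch_c\le\rho\,\underline I\,r(T)$. □

## EC.2. Lower Bounds

Throughout this section, $F(S)=|S|-\lambda\|a(S)\|_q$ with $1/p+1/q=1$. An instance is $\rho$-bounded exactly when $\lambda\|a_c\|_q\le\rho$ for all $c$. If $\rho\le1$, monotonicity shows that OPT is attained by a set of size $K$.

*Proof of Theorem 2(a).* We use Gap-ETH in its bounded-occurrence form, which follows by the linear-size reduction of Papadimitriou and Yannakakis (1991). It provides constants $\gamma,\zeta,\Delta>0$ with the following property. Consider 3-CNF formulas with $m$ clauses in which each variable occurs in at most $\Delta$ clauses. No $O(2^{\zeta m})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $2\gamma m$ clauses.

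Fix $K$ and let $m$ be large. After deleting fewer than $K$ clauses, we may assume that $m=Kh$ and that, in the second case, at least $\gamma m$ clauses are always violated. Order the clauses and split them into $K$ blocks of size $h$.

A patient consists of a block $i$ and, separately for each clause in that block, a satisfying assignment of the variables of that clause. Thus $K\le C\le K7^h$. The patient's vector $y_c$ has two parts.

- The first part consists of $h$ copies of $e_i-\mathbf 1/K\in\mathbb R^K$.
- The second part has a coordinate $(x,e,e')$ for every variable $x$ and every pair of clauses $e<e'$ containing $x$. Its entry is the bit that $c$ assigns to $x$ in $e$, minus the bit that $c$ assigns to $x$ in $e'$. A clause outside the block of $c$ contributes zero.

All entries lie in $[-1,1]$, and $\|y_c\|_1\le Ah$ with $A=2+3\Delta$. Hence $\|y_c\|_\sigma\le(Ah)^{1/\sigma}$ for $\sigma=\min\{q,2\}$. A satisfying assignment gives $K$ patients whose vectors sum to zero.

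Suppose instead that every assignment violates at least $\gamma m$ clauses, and let $|S|=K$. The vector $y(S)$ is integral. We claim that it has at least $\gamma m/2$ nonzero entries. Call a block, and each of its clauses, *regular* if $S$ contains exactly one patient from that block. If at least $\gamma K/2$ blocks are not regular, the first part of $y(S)$ proves the claim.

Otherwise, give each variable its bit in the first regular clause containing it, or an arbitrary bit if there is none. This assignment violates at least $\gamma m/2$ regular clauses $e'$. Each such $e'$ must disagree with an earlier regular clause $e$ on some variable $x$. The corresponding coordinates $(x,e,e')$ are distinct and nonzero, which proves the claim. Therefore
$$\|y(S)\|_\sigma\ge(\gamma Kh/2)^{1/\sigma}.$$

If $q\le2$, set $a_c=y_c$ and $U=(Ah)^{1/q}$. If $q>2$, let $t=\lceil q/2\rceil$. Take a sign matrix $W$ whose uniformly random row has unbiased, $2t$-wise independent entries. It can be constructed with $M=m^{O(t)}$ rows (Alon et al. 1986). Monotonicity of moments and Khintchine's inequality of order $2t$ give
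$$M^{1/q}\|y\|_2\le\|Wy\|_q\le\sqrt{2t}\,M^{1/q}\|y\|_2.$$
In this case, set $a_c=Wy_c$ and $U=M^{1/q}\sqrt{2tAh}$.

In both cases, choose a rational $\lambda\in[\rho/(2U),\rho/U]$. The instance is then $\rho$-bounded. For satisfiable formulas, $\mathrm{OPT}=K$. For the others,
$$\mathrm{OPT}\le K-c_0K^{1/\sigma}=K\big(1-c_0K^{-1/\bar p}\big),\qquad\bar p=\max\{2,p\},$$
where $c_0>0$ is independent of $K$ and $m$.

Given a small $\epsilon$, take $K=\lfloor(c_0/(2\epsilon))^{\bar p}\rfloor$. An algorithm with ratio $1-\epsilon$ then distinguishes the two cases. The instance has length and construction time $2^{O(m/K)}\operatorname{poly}(m)$. The assumed algorithm would therefore decide the formula in time $2^{O((\xi+1/K)m)}\operatorname{poly}(m)$, where the constant in the exponent is independent of $\xi$ and $\epsilon$. This contradicts Gap-ETH when $\xi$ and $\epsilon$ are small enough. □

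*Proof of Theorem 2(b) for $p=\infty$.* A label cover instance is a bipartite multigraph with a map $\pi_e$ from left labels to right labels on each edge $e$. An edge is satisfied if $\pi_e$ maps the label of its left endpoint to that of its right endpoint. The value of the instance is the largest fraction of edges satisfied by a labeling. For every $\delta>0$, it is NP-hard to distinguish value $1$ from value at most $\delta$, on biregular graphs with alphabets of constant size (Raz 1998, Feige 1998).

We make two modifications, each of which preserves value $1$ and cannot increase the value.

First, if the two sides have $n_1$ and $n_2$ vertices, take $n_2$ copies of each left vertex and $n_1$ copies of each right vertex. Repeat each edge between all copies of its endpoints. The new graph is regular, with $n=n_1n_2$ vertices on each side. Choosing a random copy of each vertex shows that the value does not increase.

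Second, place a constant-degree regular expander on the left vertices, with nontrivial normalized eigenvalues at most $\delta$ in absolute value. A new label of a left vertex $w$ lists an old label for the other endpoint of each expander edge at $w$. For each expander edge from $w$ to $w'$ and each old edge $(w',z)$, create an edge $(w,z)$ that checks the listed label of $w'$. Letting each $w'$ copy its label from a random incoming expander edge shows that the value does not increase (see also Bhangale et al. 2015, Lemma 2.2).

The final graph is $d$-regular for some $d$. Its normalized biadjacency matrix is the product of the expander's matrix and a doubly stochastic matrix, so it has norm at most $\delta$ on $\mathbf 1^\perp$. Hence, for nonnegative functions $f$ and $g$ on the two sides,
$$\frac1d\sum_{e=(w,z)}f(w)g(z)\le\frac{\|f\|_1\|g\|_1}{n}+\delta\|f\|_2\|g\|_2.\tag{EC.5}$$

Create a patient for every pair of a vertex and one of its labels. Create a coordinate $(e,b)$ for every edge $e$ and right label $b$. The left patient $(w,l)$ has entry $1/d$ at $(e,\pi_e(l))$ for each edge $e$ at $w$. The right patient $(z,b)$ has entry $-1/d$ at $(e,b)$ for each edge $e$ at $z$. All other entries vanish, so $\|a_c\|_1=1$. Put $K=2n$ and $\lambda=\rho$. A labeling of value $1$ gives $a(S)=0$ and $\mathrm{OPT}=K$.

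Now suppose that the value is at most $\delta$, and let $|S|=2n$. Let $k_w$ be the number of selected labels at vertex $w$. For $e=(w,z)$, let $m_e$ count the selected labels of $z$ that are images under $\pi_e$ of selected labels of $w$. Then
$$m_e\le\min\{k_w,k_z\}\le\sqrt{k_wk_z},\qquad \|a(S)\|_1=2n-\frac2d\sum_em_e.$$

Fix an integer $t$. Give each vertex a uniformly random selected label, or any label if none is selected. An edge with $k_w,k_z\le t$ is satisfied with probability at least $m_e/t^2$. These edges therefore contribute at most $t^2\delta n$ to $\frac1d\sum_em_e$.

For the edges with $k_w>t$, apply (EC.5) to $f(w)=\sqrt{k_w}\,\mathbb I(k_w>t)$ and $g(z)=\sqrt{k_z}$. Since $|S|=2n$, we have $\|f\|_1\le2n/\sqrt t$, $\|g\|_1\le\sqrt2\,n$ and $\|f\|_2\|g\|_2\le n$. These edges contribute at most $n(3/\sqrt t+\delta)$. The same bound holds for the edges with $k_z>t$. Altogether,
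$$F(S)\le K\big(1-\rho+t^2\delta+6/\sqrt t+2\delta\big).$$
Choosing $t$ large and then $\delta$ small gives $\mathrm{OPT}\le K(1-\rho+\epsilon/2)$. An algorithm with ratio $1-\rho+\epsilon$ would thus distinguish the two cases. □

*Proof of Theorem 2(b) for $p=1$.* Guruswami et al. (2024, Theorem 1.2) prove the following under ETH, for some constant $\gamma>0$. Consider systems of two-variable constraints on $k$ variables over an alphabet of size $n$. No algorithm whose running time is a computable function of $k$ times a polynomial in the input size distinguishes satisfiable systems from those in which every assignment violates at least a $\gamma$ fraction of the constraints.

We may assume that there are $O(k^2)$ constraints. Indeed, if a pair of variables carries a fraction $w$ of the constraints, replace these by $\lfloor2k^2w/\gamma\rfloor$ copies of their conjunction. This preserves satisfiability and leaves a gap of at least $\gamma/2$.

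Assume $\epsilon\le1$ and let $\eta=\epsilon/4$. For a sufficiently large constant $t$, form the conjunctions of all ordered $t$-tuples of constraints. This gives $K=O(k^{2t})$ constraints, each on at most $2t$ variables. Either all of them can be satisfied, or no assignment satisfies more than $\eta K$. We may assume that each is satisfiable on its own.

A patient is a constraint together with a satisfying assignment of its variables, so $K\le C\le Kn^{2t}$. Write the labels as binary strings of length $\lceil\log_2n\rceil$, and let $X$ range over the sets of at most $2tK$ bit positions.

An *$X$-pattern* is a constraint together with an assignment of strings in $\{0,1\}^X$ to its variables. Restricting its labels to $X$ gives each patient an $X$-pattern. Call a set $Q$ of $X$-patterns *thin* if every assignment of strings in $\{0,1\}^X$ to all $k$ variables agrees with at most $\eta K$ members of $Q$.

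Create one coordinate for every pair $(X,Q)$ with $Q$ thin. The entry of $a_c$ in this coordinate is $1$ if the $X$-pattern of $c$ lies in $Q$, and $0$ otherwise. Put $\lambda=\rho$, and let the budget be $K$.

The number of sets $X$ is at most $(\lceil\log_2n\rceil+1)^{2tK}$, which is at most $n$ times a computable function of $k$. For each $X$, the time needed to list the thin sets depends only on $k$. The reduction therefore runs within the time bound above.

If the system is satisfiable, take the $K$ patients given by a solution. For each $X$, their patterns are distinct and agree with a single assignment. Every coordinate of $a(S)$ is then at most $\eta K$, so $\mathrm{OPT}\ge(1-\eta)K$.

Otherwise, let $S$ be any feasible set. It uses at most $2tK$ labels. Some $X$ distinguishes all of them, because we can repeatedly add a position that splits a class of labels not yet distinguished. Let $Q$ be the set of $X$-patterns of $S$.

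Consider any assignment of strings in $\{0,1\}^X$ to the variables. Replace each string by the unique label used in $S$ that restricts to it, or by any label if there is none. The resulting assignment satisfies the constraint of every member of $Q$ with which the original assignment agreed. These constraints are distinct, so there are at most $\eta K$ of them. Hence $Q$ is thin.

Coordinate $(X,Q)$ of $a(S)$ equals $|S|$, and so $F(S)=(1-\rho)|S|\le(1-\rho)K$. Since $(1-\rho+\epsilon)(1-\eta)\ge1-\rho+\epsilon/2$, an algorithm with ratio $1-\rho+\epsilon$ would distinguish the two cases. □

*Proof of Theorem 2(c).* We reduce from Exact Cover by 3-Sets, with a universe of size $3K$ and triples $A_1,\dots,A_C$. Put $y_c=\mathbf 1_{A_c}-\mathbf 1/K$, so that $\|y_c\|_q\le6$. For a nonempty feasible $S$, we have $y(S)=0$ if and only if $S$ is an exact cover. Otherwise, $\|y(S)\|_q\ge1/K\ge|S|/K^2$.

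Let $\lambda=1$, $\eta=\min\{\rho-1,1\}/6$ and $\theta=\eta/K^2$.

- If $q<\infty$, let $t=\lceil q\rceil$, $\alpha=1-\theta^t/t$ and $a_c=(\alpha,\eta y_c)$. Then $\alpha^q+\theta^q\ge\alpha^t+\theta^t\ge1$.
- If $q=\infty$, let $\alpha=1-\theta$ and $a_c=(\alpha\mathbf 1+\eta y_c,\ \alpha\mathbf 1-\eta y_c)$. Then $\|a(S)\|_\infty=\alpha|S|+\eta\|y(S)\|_\infty$.

In both cases, $\|a_c\|_q\le1+6\eta\le\rho$. An exact cover has value $(1-\alpha)K>0$. Every other feasible set has $\|a(S)\|_q\ge|S|$, and hence value at most zero. □

## EC.3. General Norms

*Proof of Theorem 3(a).* Rescale so that $\underline I=1$, and discard patients with zero reward. Extend (1) to fractional selections as $F(x)=r^\top x-P(x)$. Here $P$ is a sum of three seminorms, and $P(e_c)\le r_c$. Thus
$$|F(x)-F(x')|\le2\sum_cr_c|x_c-x_c'|.\tag{EC.6}$$
Let $R$ be the largest total reward of a feasible set. Then $\mathrm{OPT}\ge(1-\rho)R$, and $r^\top x\le R$ on the polytope $Z=\{x\in[0,1]^C:\sum_cx_c\le K\}$.

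*Signing vectors.* By signing groups of $m$ vectors and then signing the group sums, we see that B-convexity with constants $(m,\theta)$ implies B-convexity with constants $(m^i,\theta^i)$. We may therefore assume $\theta\le1/12$.

Apply this grouping on three levels, one for each seminorm. It shows that any $m_1=m^3$ vectors with $P\le w$ have a signed sum with $P\le3\theta m_1w\le m_1w/4$. By trying all signs with sufficiently accurate oracle calls, we can find a signed sum with $P\le m_1w/2$. Now iterate. For any power $M$ of $m_1$, we can sign $M$ such vectors in polynomial time so that their sum has $P\le M^{1-\gamma}w$, where $\gamma=1/\log_2m_1$.

Next, suppose that $P(y_i)\le w_i$, with $w_1\ge w_2\ge\cdots$. Sign consecutive blocks of $M$ vectors, padding the last block with zeros. For every block after the first, $M$ times its largest $w_i$ is at most the sum of the $w_i$ in the preceding block. The resulting signs satisfy
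$$P\Big(\sum_i\pm y_i\Big)\le M^{-\gamma}\Big(Mw_1+\sum_iw_i\Big).\tag{EC.7}$$

*Relaxation.* Fix $\delta\in(0,1)$, and call $c$ *heavy* if $r_c>\delta R$. An optimal set contains fewer than $1/\delta$ heavy patients, so we can enumerate all possibilities for them. For each possibility, fix the heavy coordinates to $0$ or $1$ accordingly.

Maximize the concave function $F$ over the corresponding face of $Z$, to within $\delta R$. The ellipsoid method does this in polynomial time from the evaluation oracles (Grötschel et al. 1988, Section 4.3). Round the solution down to multiples of $2^{-L}$, where $L=\lceil\log_2(C/\delta)\rceil$. By (EC.6), this loses at most $2\delta R$.

*Rounding.* For $j=L,\dots,1$, suppose that the coordinates of $x\in Z$ are multiples of $2^{-j}$. Let $O$ be the set of coordinates that are odd multiples. No member of $O$ is heavy, and $r(O)\le2^jr^\top x\le2^jR$.

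If $|O|$ is odd, lower one of these coordinates by $2^{-j}$ and remove it from $O$. This loses at most $2^{1-j}\delta R$. Split $O$ into pairs $(c_i,c_i')$, and put $y_i=e_{c_i}-e_{c_i'}$ and $w_i=r_{c_i}+r_{c_i'}\le2\delta R$.

Apply (EC.7), with $M$ the largest power of $m_1$ not exceeding $2^j/\delta$. The signed sum $y$ satisfies
$$2^{-j}P(y)\le3M^{-\gamma}R\le3\,(m_1\delta2^{-j})^\gamma R.$$
Reverse all signs if necessary so that $r^\top y\ge0$, and replace $x$ by $x+2^{-j}y$. The new point lies in $Z$, its coordinates are multiples of $2^{-(j-1)}$, and $F$ has fallen by at most $2^{-j}P(y)$.

The final point is integral. The losses form geometric series with total $O(\delta^\gamma)R$, where the constant depends only on $\mathcal N$. Choose $\delta$ so that this total is at most $\epsilon(1-\rho)R/2$, and compare the outputs of the enumerated runs to the same accuracy. The set selected has value at least $(1-\epsilon)\,\mathrm{OPT}$. □

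*Proof of Theorem 3(b).* We first recall the classical argument that $\mathcal N$ contains norms arbitrarily close to $\ell_1$ in every dimension. Fix $d\ge2$ and $\xi\in(0,1)$. Since $\mathcal N$ is not B-convex, some norm in $\mathcal N$ has vectors $z_1,\dots,z_d$ in its unit ball all of whose signed sums have norm above $d-\xi$.

Given $y\in\mathbb R^d$, let $s_i\in\{\pm1\}$ be the sign of $y_i$. Let $f$ be a functional of norm one that attains the norm of $\sum_is_iz_i$. Each term $f(s_iz_i)$ is at most $1$, and the terms sum to more than $d-\xi$, so each is at least $1-\xi$. Hence
$$(1-\xi)\|y\|_1\le\Big\|\sum_iy_iz_i\Big\|\le\|y\|_1.$$
By closure under subspaces, the middle expression defines a norm $\|\cdot\|_\xi$ in $\mathcal N$.

Suppose that an algorithm has ratio $\alpha=1-\rho+\epsilon$ on $\mathcal N$. Run it, up to its polynomial time bound, on an instance from the proof of Theorem 2(b) for $p=\infty$. Answer every oracle query with the exact $\ell_1$ norm.

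Only finitely many queries are made. For all sufficiently small $\xi$, the answers are therefore also valid for $\|\cdot\|_\xi$. The instance remains $\rho$-bounded under that norm, and its objective satisfies $F_\xi\ge F$. The algorithm must thus halt and return a set $S$ with
$$F_\xi(S)\ge\alpha\max_{|T|\le K}F_\xi(T)\ge\alpha\,\mathrm{OPT}.$$
The run does not depend on $\xi$, so letting $\xi\to0$ gives $F(S)\ge\alpha\,\mathrm{OPT}$. By the proof of Theorem 2(b), this implies $\mathrm P=\mathrm{NP}$. □
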